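# The Minimax Rate of Distribution to Distribution Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax $L_2$ risk of regressing one density on another when both are seen only through samples. The model is that of Oliva, Póczos and Schneider (2013), with a doubling measure on the inputs. The result covers every number of training pairs, every input sample size, and every list of output sample sizes, zeros included. It improves each exponent in the earlier bound. It also shows that the problem does not reduce to its coefficients: at some sample sizes, not knowing the inputs slows the rate for a single coefficient polynomially, yet leaves the rate for the whole density unchanged.

## 1. Introduction

In ordinary regression, covariates and responses are vectors that one observes. In distribution to distribution regression both are densities, and one observes only samples from them. Accuracy then depends on the number $M$ of training pairs, the input sample size $n$, and the output sample sizes $m_1,\dots,m_M$.

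Oliva et al. (2013) studied Lipschitz input densities in dimension $k$, drawn from a measure of doubling dimension $d$. Their outputs have effective Sobolev smoothness $s$, and each output coefficient is $\beta$-Hölder in the input. For $m_i\asymp n$, their Theorems 7 and 11 bound the risk by a multiple of
$$\Big(M^{-\frac{\beta}{\beta+d}}+n^{-\frac{\beta}{(k+2)(\beta+d+1)}}\Big)^{\frac{s}{s+1}}.\tag{1}$$
They left lower bounds open.

We make three contributions. First, we find the minimax risk. Put
$$\alpha=\frac{2s\beta}{2s+1},\quad \tau=\max(2\alpha,\beta),\quad \mu=k+1+\frac{k+2}{d},\quad \varkappa=(k+2)(d+2).$$
For $m_i=m$ and $d\ge\alpha$ (in particular for all $d\geq1$), the risk is $h_*^\alpha$ up to logarithms, where
$$h_*=\max\Big\{M^{-\frac1d},\ (Mm)^{-\frac1{d+2\beta}},\ n^{-\frac12},\ (Mn^2)^{-\frac1{d+k+4}},\ (nM^{\mu+1})^{-\frac1\varkappa},\ (nM^{\mu+1}m^\mu)^{-\frac1{\varkappa+\tau\mu}}\Big\}.\tag{2}$$
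For example, take $\beta=s=1$, $k=6$, $d=2$ and $M=n=m$. Then (1) is $M^{-1/64}$, and the minimax rate is $M^{-1/6}$.

Second, both of our bounds hold for arbitrary $m_1,\dots,m_M\ge0$, whereas the earlier bound uses only $\min_i m_i$. This determines the value of inputs that come without outputs.

Third, we show that raising the risk for one coefficient to a power, as in (1), does not give the sharp rate in general.

## 2. Model

Let $\mathcal I$ be a class of densities on $[0,1]^k$, let $\mathcal O$ be a class of densities on $[0,1]^l$, and let $f:\mathcal I\to\mathcal O$ be unknown. Inputs $p_0,\dots,p_M$ are drawn independently from an unknown measure $\mathcal P$ on $\mathcal I$, and $q_i=f(p_i)$.

For $0\le i\le M$ we observe $n$ independent points from $p_i$, which we call a *bag*. For $i\ge1$ we also observe $m_i$ independent points from $q_i$. The minimax risk is
$$\mathcal R=\inf_{\hat f}\ \sup_{\mathcal P,f}\ \mathbb E\|\hat f-f(p_0)\|_2,$$
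where the supremum is over the class in Section 6.1. The upper bound also applies to unequal bags of size at least $n$, by discarding points.

Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the class. The symbol $\lessapprox$ also hides a power of $\log(1/h)$, where $h$ is the working resolution. We write $d_H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$.

## 3. Related Work

The closest work is Oliva et al. (2013), which builds on the analysis of real responses by Póczos et al. (2013). Oliva et al. (2015) obtain the outer exponent $2s/(2s+1)$ in an upper bound for a different class, in which coefficients are Gaussian kernel expansions. We know of no published lower bound for the present model.

Kernel methods have been analyzed for real responses under Hilbert space assumptions (Szabó et al., 2016; Bachoc et al., 2023). Kim and Kim (2026) use spectral features from unlabeled bags in that setting. Ghodrati and Panaretos (2022) find the minimax rate when input and output are linked by a transport map. Minimax theory for conditional distributions (Tang and Yang, 2025) takes the covariates as observed.

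We borrow several ideas. The upper bound uses Maurey's sampling argument (Pisier, 1981), truncated means in the spirit of Catoni (2012), Scheffé comparisons (Devroye and Lugosi, 2001), selection by tests (Birgé, 2006), and Lepski's (1990) method. The lower bound uses Assouad's method (Tsybakov, 2008), and its second case adapts the likelihood-free testing bound of Gerber and Polyanskiy (2022). Its third case is a multivariate form of the moment matching used for $L_1$ norms and tolerant testing (Lepski et al., 1999; Canonne et al., 2021; Kania et al., 2025).

## 4. Orthogonal Series for the Output Densities

Fix a uniformly bounded orthonormal tensor basis of $L_2([0,1]^l)$. Give the multi-index $(j_1,\dots,j_l)$ a weight $\kappa$ with $\kappa^2\asymp\sum_i|j_i|^{2\sigma_i}$, and list the basis as $\varphi_0,\varphi_1,\dots$ by increasing weight. Counting multi-indices gives $\kappa_j\asymp j^s$, where $1/s=\sum_i1/\sigma_i$. With $a_j(q)=\langle q,\varphi_j\rangle$, the class $\mathcal O$ consists of the densities satisfying $\sum_j\kappa_j^2a_j(q)^2\le\bar A$.

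At input resolution $r$ we truncate the series at
$$J(r)=\lceil r^{-\alpha/s}\rceil\asymp r^{2\alpha-2\beta}.$$
The projection estimate $\tilde q_i$ is the series over $j\le J(r)$ with empirical coefficients.

## 5. Estimator for an Unseen Input

The output sample sizes enter only through
$$W(t)=\sum_{i=1}^M\min(1,m_it).$$
Let $h_*$ be the smallest $h\in(0,1]$ satisfying the following conditions, or $1$ if there is none:

- **(a)** $h^dW(h^{2\beta})\ge1$;
- **(b)** $nh^2\ge1$;
- **(c)** $Mn^2h^{d+k+4}\ge1$;
- **(d)** $Mnh^{d+k+2}\big(h^dW(h^\tau)\big)^\mu\ge1$.

Each left side is nondecreasing in $h$. When $m_i=m$, solving the conditions gives (2).

Take $h=h_*$. We may assume that $h$ is below a small constant, since otherwise $\hat f=0$ suffices. We may also assume $M,n\le h^{-C}$. Indeed, (a)–(d) survive reducing $n$ to $\lceil h^{-k-2}\rceil$, and they survive keeping only the $\lceil h^{-d-k-4}\rceil$ pairs with the largest $m_i$. Put
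$$N=M+1,\qquad B=Mh^d,\qquad G=h^dW(h^\tau).$$
Since $\tau\le2\beta$, condition (a) gives $1\le G\le B$.

Sort the training pairs by decreasing $m_i$ and deal them in turn into three piles. Each of the first two piles contributes at least $(W(t)-1)/3$ to $W(t)$. A nonincreasing nonnegative sequence of length at most $M$ satisfies $\max_j jx_j\ge\sum_jx_j/(1+\log M)$. So for $a=1,2$, pile $a$ contains a set $I_a$ of $M_a$ pairs, each with at least $m^{(a)}$ output points, such that
$$M_1\min(1,m^{(1)}h^{2\beta})\gtrapprox h^{-d},\qquad M_2\min(1,m^{(2)}h^{\tau})\gtrapprox Gh^{-d}.\tag{3}$$
At least $N/3$ bags lie outside $I_1\cup I_2$.

Renumber all $N$ bags, including the query, in uniformly random order. Let $r_\ell=2\cdot4^{-\ell}$ and $K_\ell=\lceil Cr_\ell^{-d}\rceil$, and let $\ell_*$ be the last level with $r_\ell\ge h$. Perform Steps 1–3 for $1\le\ell\le\ell_*$, with $\rho=r_\ell^\alpha$, truncation point $J(r_\ell)$, and a large constant $C_1$.

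**Step 1: list partitions.** From the bags alone, form the list $\mathcal H_\ell$ of Lemma 4. Its members partition the bags into at most $K_\ell$ cells.

**Step 2: smooth.** For $H\in\mathcal H_\ell$, let $g_i^H$ be the average of $\tilde q_j$ over the $j\in I_1$ in the cell of $i$. Let $U(H)$ be the set of $i$ whose cell misses $I_1$. Discard $H$ if $|U(H)|>N(K_\ell+\log(1/h))/M_1$.

**Step 3: select.** Let $S_{HH'}$ be the set of $i\notin I_1\cup U(H)\cup U(H')$ with $\|g_i^H-g_i^{H'}\|_2>(2C_1+4)\rho$. Let $u_i$ be the unit vector in the direction of $g_i^H-g_i^{H'}$. Say that $H$ *beats* $H'$ if
$$\sum_{i\in S_{HH'}\cap I_2}\big\langle u_i,\ \tilde q_i-\tfrac12(g_i^H+g_i^{H'})\big\rangle\ge0.$$
Choose $\hat H$ to minimize $\max\{|S_{HH'}\cap I_2|:H'\text{ beats }H\}$. Let $\hat f_\ell$ be the value of $g^{\hat H}$ at the query, or $0$ if this is undefined.

**Step 4: combine levels.** Put $\hat f_0=0$. Find the largest $\ell$ for which the $L_2$ balls with centres $\hat f_j$ and radii $(3C_1+5)r_j^\alpha$, $j\le\ell$, have a common point. Return such a point as $\hat f$.

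## 6. $L_2$ Risk Analysis

### 6.1. Assumptions

- **(A1) Hölder coefficients.** For some $0<\beta\le1$ and all $p,p'\in\mathcal I$, $\sup_j|a_j(f(p))-a_j(f(p'))|\le L\|p-p'\|_1^\beta$.
- **(A2) Density classes.** $\mathcal I$ is the class of $L_0$-Lipschitz densities, and $\mathcal O$ is as in Section 4.
- **(A3) Doubling measure.** The $L_1$ balls satisfy $\mathcal P(\mathcal B(p,u))\le C_0\epsilon^{-d}\,\mathcal P(\mathcal B(p,\epsilon u))$ for $p$ in the support, $u>0$ and $0<\epsilon<1$. We take $d\ge\alpha$.

By the usual volume argument, (A3) implies that an $\epsilon u$-separated subset of the support within a ball of radius $u$ has $\lesssim\epsilon^{-d}$ points. For the lower bound only, we add:

- **(A4) Richness.** $C_0$ exceeds a constant depending on $d,k,L_0$. Also $\varphi_0\equiv1$, and either $s\ge1/2$ or the basis is the tensor cosine basis.

### 6.2. Lemmas

The proofs are in the Appendix.

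**Lemma 1.** *For $p,p'\in\mathcal I$, $\|f(p)-f(p')\|_2\lesssim\|p-p'\|_1^\alpha$. For $h\le r\le1$ and $q\in\mathcal O$, truncation at $J(r)$ changes $q$ by $\lesssim r^\alpha$ in $L_2$. Every unit vector $u$ in the span of $\varphi_0,\dots,\varphi_{J(r)}$ satisfies $\|u\|_\infty\lesssim r^{\alpha-\tau}$ and $\int u^2q\lessapprox r^{2\alpha-\tau}$.*

For the next two lemmas, fix $r\in[h,1]$ and a set $S$ of bags with densities $\mathbf p=(p_i)_{i\in S}$. With $C$ large, put
$$n'=\Big\lfloor \frac n{3\ell_*}\Big\rfloor,\quad \delta=\tfrac12rG^{-1/d},\quad D=\lceil CG\rceil,\quad \theta=C\log^C(1/h)\,rh(|S|+B).$$
The constant in $D$ is chosen first, so that $D$ balls of radius $\delta$, centred in the support, cover the part of the support in any ball of radius $20r$.

Call $S_0\subseteq S$ *clustered for* $\mathbf p$ if $D$ balls of radius $\delta$ with centres in $\mathcal I$ cover $\{p_i:i\in S_0\}$. "With high probability" means with probability at least $1-Ch^{d+1}$.

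**Lemma 2.** *From $n'$ points per bag one can compute $\tilde{\mathbf p}\in\mathcal I^S$ and a set $S_1$ clustered for $\tilde{\mathbf p}$ such that, with high probability, the following holds for every $S_0$ clustered for $\mathbf p$. We have $|S_1|\ge|S_0|$, and the $L_2$ Gram matrix of $(p_i-\tilde p_i)_{i\in S_0\cap S_1}$ has fewer than $3D$ eigenvalues above $\theta$.*

**Lemma 3.** *From $3n'$ points per bag one can compute a subspace $V_S\subseteq\mathbb R^S$ of dimension at most $4D$ and a set $\hat S\subseteq S$ such that, with high probability:*

1. *$|S\setminus\hat S|\le2|S\setminus S_0|$ for every $S_0$ clustered for $\mathbf p$.*
2. *For every function $w$ with $|w|\le1$, some $y\in V_S$ satisfies $|y_i-\int wp_i|\le r$ for all but $\lessapprox(h/r)(|S|+B)$ indices $i\in\hat S$.*

**Lemma 4.** *From the bags one can compute lists $\mathcal H_\ell$ of partitions into at most $K_\ell$ cells, with $\log|\mathcal H_\ell|\lessapprox Gr_\ell^{-d}$, such that the following holds with probability at least $1-Ch$. Each $\mathcal H_\ell$ contains a partition $H^*$ whose cells have centres in $\mathcal I$ for which*
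$$\sum_i t_i\,1\{t_i>5r_\ell\}\lessapprox hN,$$
*where $t_i$ is the $L_1$ distance from $p_i$ to the centre of its cell.*

The last two lemmas serve the lower bound. In them $h\in(0,1)$ is arbitrary.

**Lemma 5.** *Assume (A4), and let $J=J(h)$.*

1. *There is a function $\phi$ with bounded coefficients and $\|\phi\|_2^2\asymp J$ such that $1+u\phi\in\mathcal O$ and $d_H^2(1,1+u\phi)\lesssim h^\tau$ for $0\le u\le ch^\beta$.*
2. *For at least three quarters of the $\omega\in\{\pm1\}^J$, the function $\phi_\omega=\sum_{j=1}^J\omega_j\varphi_j$ satisfies $1+u\phi_\omega\in\mathcal O$ and $1+u\phi_\omega\ge1/2$ for $0\le u\le ch^\beta$.*

**Lemma 6.** *Let $h\le b\le1/2$, let $\nu,G'$ be positive integers, and suppose that $\epsilon=\nu^2h/b$ satisfies $G'\epsilon\le1$. There are laws $\Xi,\Xi_0$ for a vector $\xi\in[-b,b]^{G'}$ with these properties.*

1. *$\Xi_0$ is invariant under changing the sign of any coordinate.*
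2. *Under $\Xi$, both $\mathbb E|\xi_x-\xi_{x'}|$ and $\mathbb E\big||\xi_x|-h\big|$ are $\lesssim h(G'\epsilon)^2+bG'\epsilon^2$.*
3. *Let $\psi$ have mean zero on a cube, with $|\psi|\le1$. Given $\xi$, draw for each $x$ at most $\nu/(8b^2)$ independent points with densities $1\pm\xi_x\psi$ relative to the uniform law, the signs being prescribed. The joint laws of the points under $\Xi$ and $\Xi_0$ are within $CG'2^{-\nu/2}$ in total variation.*

### 6.3. Upper Bound

Condition on the renumbered densities and bags, and suppose that the event of Lemma 4 holds. Because the inputs are i.i.d., the positions of $I_1$, $I_2$ and the query are then uniformly random disjoint sets.

Fix a level and write $r=r_\ell$, $\rho=r^\alpha$ and $\eta=(h/r)^\alpha$. Both $h/r$ and $(h/r)^d$ are at most $\eta$. We will show that
$$\mathbb P\big(\|\hat f_\ell-f(p_0)\|_2>(3C_1+5)\rho\big)\lessapprox\eta,\tag{4}$$
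where $p_0$ still denotes the query density.

#### 6.3.1. Error of the Good Partition

A fixed set of $u$ bags misses $I_1$ with probability at most $e^{-uM_1/N}$. Taking a union bound over the at most $2^{K_\ell}$ unions of cells, $H^*$ survives Step 2 with probability at least $1-h$. By (3), every survivor has $|U(H)|\lessapprox\eta N$.

Let $e_i=(\|g_i^{H^*}-q_i\|_2-C_1\rho)_+$, with $e_i=0$ on $U(H^*)$. Let $x_i=Ct_i^\alpha1\{t_i>5r\}$. Since $\alpha<1$, Lemma 4 gives $\sum_ix_i\lessapprox r^{\alpha-1}hN\le\rho\eta N$.

Consider a cell $S$ with $v=|S\cap I_1|\ge1$. Let $Z_S$ be the average of $\tilde q_j-\mathbb E\tilde q_j$ over $S\cap I_1$. Compare all outputs in the cell with the output at its centre, using Lemma 1 and $\|Z_S\|_2\le\rho+\|Z_S\|_2^2/\rho$. For large $C_1$ this gives
$$e_i\le x_i+\frac1v\sum_{j\in S\cap I_1}x_j+\frac{\|Z_S\|_2^2}{\rho}\qquad(i\in S).$$

Given $v$, the middle term has mean $|S|^{-1}\sum_{j\in S}x_j$, and $\mathbb E\|Z_S\|_2^2\lesssim J(r)/(vm^{(1)})$. The count $v$ is hypergeometric, so Vandermonde's identity gives $\mathbb E\frac1{v+1}\le\frac{N+1}{(M_1+1)(|S|+1)}$. Sum over cells and use $J(r)\lesssim\rho^2h^{-2\beta}$ and (3):
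$$\frac1N\,\mathbb E\sum_ie_i\lessapprox\rho\eta+\frac{K_\ell J(r)}{\rho M_1m^{(1)}}\lessapprox\rho\eta.\tag{5}$$

#### 6.3.2. Error of Selection

Condition also on $I_1$ and its outputs. Put $\Lambda=\log(|\mathcal H_\ell|/h)\lessapprox Gr^{-d}$ and $v_H=|S_{H^*H}\cap I_2|$. In the comparison of $H^*$ with $H$, the $i$th summand has mean at least $2\rho-e_i$.

By Bernstein's inequality and Lemma 1, with probability at least $1-h$, each of these sums falls below its mean by at most
$$\rho v_H+C\log^C(1/h)\,\rho\Lambda r^{-\tau}/m^{(2)}.$$
Hence any $H$ that beats $H^*$ satisfies
$$v_H\lessapprox\frac1\rho\sum_{i\in I_2}e_i+\frac{\Lambda}{m^{(2)}h^\tau}.\tag{6}$$
The right side therefore bounds the selection criterion at $H^*$, and so also at $\hat H$. One of these two partitions beats the other, so (6) holds for $H=\hat H$.

Chernoff's bound remains valid for sampling without replacement (Hoeffding, 1963). With probability at least $1-h$, it gives $M_2|S_{H^*H}|/N\le2v_H+8\Lambda$ for all $H$. Together with (5), (6) and (3), this shows that the expected fraction of bags in $S_{H^*\hat H}$ is
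$$\lessapprox\eta+\frac{\Lambda}{M_2\min(1,m^{(2)}h^\tau)}\lessapprox\eta.$$

The query is uniform among at least $N/3$ remaining positions. It therefore lies in
$$S_{H^*\hat H}\cup U(H^*)\cup U(\hat H)\cup\{i:e_i>\rho\}$$
with probability $\lessapprox\eta$. Outside this set the error is at most $(3C_1+5)\rho$. The excluded events have total probability $O(h)=O(\eta)$, which proves (4).

#### 6.3.3. Combining the Levels

The ball of level $0$ in Step 4 contains $\mathcal O$. If the first ball to miss $f(p_0)$ has level $\ell$, the error is $\lesssim r_\ell^\alpha$. If none misses, it is $\lesssim h^\alpha$. Thus
$$\mathbb E\|\hat f-f(p_0)\|_2\lessapprox h^\alpha+\sum_{\ell=1}^{\ell_*}r_\ell^\alpha(h/r_\ell)^\alpha\lessapprox h^\alpha.\tag{7}$$

### 6.4. Lower Bound

We now redefine the working resolution. Put
$$h_1=h_*/2,\qquad \nu=\lceil C_2\log(1/h_1)\rceil,\qquad h=h_1\nu^{-5},$$
where $C_2$ is chosen last and large. One of (a)–(d) fails at $h_1$. We show that $\mathcal R\gtrsim h^\alpha$.

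#### 6.4.1. Hard Instances

**Addresses.** Let $d'=\lfloor d\rfloor+1$ and $\lambda=2^{-d'/d}<1/2$. Let $j(u)$ be the least $j$ with $\lambda^j\le u$. The address set $\mathcal A(u)$ consists of the words of length $j(u)$ over the alphabet $\{0,1\}^{d'}$. Thus $u^{-d}\le|\mathcal A(u)|\lesssim u^{-d}$.

Fix small nonzero Lipschitz functions $\chi_1,\dots,\chi_{d'}$ with mean zero and disjoint supports in the left half of $[0,1]^k$. Put
$$\pi_x=1+\sum_a\lambda^a\sum_{e=1}^{d'}x_{a,e}\chi_e\in\mathcal I.$$
If $x$ and $x'$ first differ at position $a$, then $\|\pi_x-\pi_{x'}\|_1\asymp\lambda^a$, because $\lambda<1/2$.

**Pairs of atoms.** Let $\delta\le h\le b\le1/2$. Tile the right half of the cube with congruent bins $\Delta$ of side $\asymp b$. In each bin place a translate $\psi_\Delta$ of a mean-zero, $(L_0/b)$-Lipschitz bump, with $|\psi_\Delta|\le1$ and $\|\psi_\Delta\|_1\asymp|\Delta|$. Given signs $\omega_x$ and numbers $\xi_{x\Delta}\in[-b,b]$, let $\mathcal P$ be uniform on the atoms
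$$p_{x,t}=\pi_x+t\omega_x\sum_\Delta\xi_{x\Delta}\psi_\Delta,\qquad x\in\mathcal A(\delta),\ t=\pm1.$$

Call $t$ the *tag* of the atom and $t\omega_x$ its *sign*. A *block* is the set of addresses with a given prefix of length $j(h)$. Write $|\cdot|_{\rm av}$ for the average absolute value over bins, and suppose that
$$\big||\xi_x|_{\rm av}-h\big|\le\delta/2\quad\text{and}\quad|\xi_x-\xi_{x'}|_{\rm av}\le\delta/2\quad\text{for all }x,x'\text{ in a common block}.\tag{8}$$

Then the distance between two atoms is $\asymp\|\pi_x-\pi_{x'}\|_1+h\,1\{\text{the signs differ}\}$. Within a block this follows from (8), since distinct addresses are $\gtrsim\delta$ apart. Between blocks the first term is already $\gtrsim h$. A ball of radius $u$ thus has mass $\asymp\min(1,\max(u,\delta))^d$, and (A3) holds.

With $\phi$ from Lemma 5, put
$$f(p)=1+c\min\{\operatorname{dist}(p,\text{negative atoms}),\,ch\}^\beta\phi.$$
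This satisfies (A1). On the atoms it depends only on the sign. Its two values are $\asymp h^\alpha$ apart in $L_2$ and have $d_H^2\lesssim h^\tau$. It is therefore enough to show that any rule misjudges the sign of the query with probability bounded away from zero.

We will also use one estimate for the outputs. Suppose two hypotheses differ only in the outputs at the query's address, by $d_H^2\lesssim z$ per point, and each address has probability at most $w$. Given the addresses and tags, the squared Hellinger distance between the output samples is $\lesssim\sum_{i\ge1:\,x_i=x_0}\min(1,m_iz)$. Hence
$$\mathbb E\,d_H^2\lesssim w\,W(z).\tag{9}$$

#### 6.4.2. Case 1: (a) Fails at $h_1$

Let $\mathcal P$ be uniform on $\{\pi_x:x\in\mathcal A(h)\}$, and reveal all inputs. Draw $\omega_x\in\{\pm1\}^J$ independently and uniformly. Replace $\phi_\omega$ by $0$ for the exceptional vectors in Lemma 5(2). Define
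$$f(p)=1+c\sum_x(ch-\|p-\pi_x\|_1)_+^\beta\,\phi_{\omega_x}.$$
At most one summand is nonzero at any $p$, so $f$ is admissible.

For each $j$, at least half of the pairs of sign vectors differing only at $j$ contain no exceptional vector. Within such a pair, the $j$th coefficient changes by $\asymp h^\beta$, and $d_H^2\lesssim h^{2\beta}$ per point. The bound (9) is then $O(\nu^{-5d})$.

Consequently, any estimator has mean absolute error $\gtrsim h^\beta$ on each of the $J$ coefficients. By Cauchy–Schwarz, its risk is $\gtrsim\sqrt J\,h^\beta\asymp h^\alpha$.

#### 6.4.3. Case 2: (c) Fails at $h_1$, or $nh_1^2<\nu^7$

Use pairs of atoms with $\delta=b=h$, $\omega\equiv1$, and independent uniform $\xi_{x\Delta}=\pm h$. Blocks are singletons, so (8) holds. Reveal all addresses, the training tags, and the bin of each point in the right half. Only the positions within bins, at the query's address, then carry information about the query's tag $t_0$. Different bins are independent.

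Suppose that bin $\Delta$ holds $v_\Delta$ training points from that address and $v'_\Delta$ query points. Write the density of the training positions given $\xi_{x_0\Delta}=\pm h$ as $A(1\pm\gamma)$. Write that of the query positions given $t_0\xi_{x_0\Delta}=\pm h$ as $A'(1\pm\gamma')$. Their joint density given $t_0$ is $AA'(1+t_0\gamma\gamma')$. Moreover,
$$\int A\gamma^2\le d_H^2\big(A(1+\gamma),A(1-\gamma)\big)\lesssim\min(1,v_\Delta h^2),$$
and likewise for the query. So the laws for $t_0=\pm1$ satisfy
$$\mathbb E\,d_H^2\lesssim\mathbb E\sum_\Delta\min(1,v_\Delta h^2)\,v'_\Delta h^2\lesssim\min\big(nh^2,\ Mn^2h^{d+k+4}\big)\le\nu^{-3}.$$
Every rule therefore errs with probability at least $1/3$.

#### 6.4.4. Case 3: The Remaining Case

Now (a) holds at $h_1$, $nh_1^2\ge\nu^7$, and (d) fails at $h_1$. Put
$$G=h_1^dW(h_1^\tau)\ge1,\quad g=\frac M{W(h_1^\tau)}\ge1,\quad\delta=hG^{-1/d},\quad b=\tfrac12h_1G^{1+1/d}.$$
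The failure of (d) reads $ng(2b)^{k+2}<1$. It follows that
$$b<\tfrac12,\qquad Mn\le h_1^{-(d+k+2)},\qquad \delta b^{-k-1}\gtrsim n\delta b\gtrsim\nu^2.\tag{10}$$
The number of address–bin pairs is at most $e^{C\Lambda}$, where now $\Lambda=\log(\nu/h_1)$. The ratio $\nu/\Lambda$ is as large as we wish when $C_2$ is large.

A block has $G'\asymp G$ addresses, and $\epsilon=\nu^2h/b$ satisfies $G'\epsilon\lesssim\nu^{-3}\delta/h$. For each block and bin, draw $(\xi_{x\Delta})_x$ independently from the law $\Xi$ of Lemma 6. Draw the signs $\omega_x$ independently and uniformly.

The expectations in Lemma 6(2) are $O(\delta/\nu)$. There are $\asymp b^{-k}$ bins, and the variables are bounded by $2b$. By Chernoff's bound and (10), each inequality in (8) fails with probability at most $e^{-c\nu^2}$. So (8) holds with probability at least $0.99$. When it fails, we still generate outputs according to the signs.

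Reveal all addresses and tags, and the bin of each point in the right half. This information is independent of $(\xi,\omega)$. An address has probability at most $\delta^d=\nu^{-5d}/W(h_1^\tau)$. With probability at least $0.99$, every address therefore has $\lesssim g\Lambda$ bags, and every address–bin pair has at most
$$C(1+ngb^k)\Lambda\le\nu/(8b^2)$$
points.

On that event, apply Lemma 6(3) to every block and bin. Replacing $\Xi$ by $\Xi_0$ changes the joint law of $\omega$ and the data by at most $e^{C\Lambda}2^{-\nu/2}\le0.01$ in total variation.

Under $\Xi_0$ the bags are independent of $\omega$. Only outputs at the query's address then carry information about $\omega_{x_0}$, and (9) is $O(\nu^{-5d})$. Any rule errs with probability at least $0.45$ under $\Xi_0$. Under $\Xi$, the probability that it errs and (8) holds is thus at least $0.4$. This completes the lower bound.

### 6.5. Convergence Rates

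Combining (7) with the three cases gives our main result.

**Theorem 7.** *Assume (A1)–(A3). For all $M,n\ge1$ and $m_1,\dots,m_M\ge0$, with $h_*$ defined by (a)–(d),*
$$\mathcal R\le C\,h_*^{\frac{2s\beta}{2s+1}}\log^C(e/h_*).$$
*If (A4) also holds, then*
$$\mathcal R\ge c\,h_*^{\frac{2s\beta}{2s+1}}\log^{-5}(e/h_*).$$

To compare with (1), take $m_i=n$. All four conditions hold once $Mh^d\ge1$ and $nh^{k+2}\ge1$. Even this crude choice gives $(M^{-\beta/d}+n^{-\beta/(k+2)})^{2s/(2s+1)}$ up to logarithms, which improves all three exponents.

Adding bags with $m_i=0$ increases $M$ and leaves $W$ unchanged. Conditions (c) and (d) therefore state how many such bags are needed to remove the dimension $k$ from the rate.

Finally, we compare the density with one of its coefficients.

**Corollary 8.** *Assume (A1)–(A4), with $\beta=s=1$, $k=6$, $d=2$, $m_i=1$ and $n=M$. Up to logarithms, $\mathcal R$ is $M^{-1/6}$, the same as with known inputs. The minimax absolute risk for $a_1(f(p_0))$ is at least $M^{-13/54}$ up to logarithms, which is polynomially larger than the usual known-input rate $M^{-1/4}$.*

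*Proof.* The exponents of $1/M$ in (2) are $\frac12,\frac14,\frac12,\frac14,\frac{13}{32},\frac{39}{140}$, so $h_*=M^{-1/4}$. Case 1 gives the same lower bound with the inputs revealed.

For one coefficient, repeat Case 3 with $\phi=\varphi_1$. Then $\tau$ is replaced by $2\beta=2$, and the two target values differ by $\asymp h$. For large $M$ the hypotheses of that case hold at $h_1=\frac12M^{-13/54}$. ∎

In this example, raising the best coefficient risk to the sharp power $2s/(2s+1)=2/3$ gives at best $M^{-13/81}$, which is slower than $M^{-1/6}$. The gain comes from Step 3, where all coefficients help to select one partition. Estimating an output takes about $h^{-2\beta}$ points, but distinguishing two given outputs takes only about $h^{-\tau}$.

## 7. Discussion and Conclusion

We have found the minimax risk of distribution to distribution regression under a doubling measure, up to logarithms and for arbitrary output sample sizes. The outputs enter through two effective counts. The count $W(h^{2\beta})$ governs estimation within a cell, and $W(h^\tau)$ governs the choice of cells.

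The estimator uses exhaustive search and knows the parameters of the class. We have not addressed efficient computation, adaptation, the exact logarithmic factors, non-doubling measures, or dimensions $d<\alpha$, which lie below one.

## Appendix

### Proof of Lemma 1

The tail of $q$ beyond $J=J(r)$ has norm $\lesssim J^{-s}\lesssim r^\alpha$. Taking $r=\|p-p'\|_1$ and using (A1) gives $\|f(p)-f(p')\|_2^2\lesssim Jr^{2\beta}+r^{2\alpha}\lesssim r^{2\alpha}$.

By Cauchy–Schwarz, $\|u\|_\infty\lesssim\sqrt J\lesssim r^{\alpha-\beta}\le r^{\alpha-\tau}$. Likewise the truncated series of $q$ has sup norm
$$\lesssim1+\Big(\sum_{j=1}^Jj^{-2s}\Big)^{1/2}\lessapprox\max(1,r^{2\alpha-\beta})=r^{2\alpha-\tau}.$$
The tail of $q$ contributes at most $C\|u\|_\infty r^\alpha\lesssim r^{2\alpha-\tau}$ to $\int u^2q$. ∎

### Proof of Lemma 2

If $|S|<3D$, take $\tilde p_i\equiv1$ and $S_1=S$. Otherwise work in the Hilbert space $L_2([0,1]^k)^S$, on which $S\times S$ matrices act from the left. Put
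$$b=\big(G/(Bn)\big)^{1/(k+2)}\le1,\qquad t=\lceil n\delta b|S|\rceil.$$
Condition (d) says that $b\le hG^{1+1/d}$. Hence
$$\delta b\le rhG.\tag{11}$$
Divide the cube into $\lceil1/b\rceil^k$ congruent bins $\Delta$, and let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^S$.

*Test functions.* Let $\mathcal T$ consist of all $T=UU^\top F$ of the following form. The matrix $U\in\mathbb R^{S\times D}$ has orthonormal columns. The element $F$ is a sum of $t$ terms $a\,\mathbf e_i\otimes1_\Delta$, with $|a|\le2|S|/|\Delta|$. Rounding the parameters to a grid of mesh $h^C$ gives an $h^2$-net $\mathcal T_0$ with
$$\log|\mathcal T_0|+(d+1)\log(1/h)\le\Lambda:=C(|S|D+t)\log(1/h).$$

For $T\in\mathcal T_0$, estimate $\langle T,\mathbf p\rangle$ by summing $T_i(X)/n'$ over all bags $i$ and their points $X$, after clipping $T_i(X)$ at $\pm\|T\|\sqrt{n'/\Lambda}$. Densities in $\mathcal I$ are uniformly bounded. The bias is therefore $\lesssim\|T\|\sqrt{\Lambda/n'}$, and the variance is $\lesssim\|T\|^2/n'$. By Bernstein's inequality, with high probability all these estimates have error at most $C\|T\|\sqrt{\Lambda/n'}$.

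*The estimate.* Among all $\tilde{\mathbf p}\in\mathcal I^S$ that match the estimates to this accuracy, choose one with a largest clustered set $S_1$. If there is none, proceed as for small $S$. On the event above $\mathbf p$ is a candidate, so $|S_1|\ge|S_0|$. On the same event, $R=\mathbf p-\tilde{\mathbf p}$ satisfies
$$|\langle T,R\rangle|\le\tfrac12\|T\|^2+C(\Lambda/n'+|S|h^2)\qquad\text{for all }T\in\mathcal T.\tag{12}$$
Here $\|R\|\lesssim\sqrt{|S|}$ lets us pass from the net to $\mathcal T$.

*The eigenvalues.* Suppose the Gram matrix on $S'=S_0\cap S_1$ has $3D$ eigenvalues above $\theta$. The two clusterings of $S'$ have at most $2D$ indicator vectors in total. So the span of these eigenvectors contains $D$ orthonormal vectors orthogonal to all the indicators. Let $\Pi=UU^\top$ project onto them. Then $\|\Pi R\|^2>D\theta$.

Let $c_i$ and $\tilde c_i$ be the two cluster centres of $i$. Put $E_i=(p_i-c_i)-(\tilde p_i-\tilde c_i)$ on $S'$, and $E_i=0$ elsewhere. Then $\Pi R=\Pi E$ and $\|E_i\|_1\le2\delta$. Let $\bar E$ be the binwise average of $E$. Each $E_i$ is $4L_0$-Lipschitz, so
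$$\|E-\bar E\|^2\le\sum_i\|E_i-\bar E_i\|_1\|E_i-\bar E_i\|_\infty\lesssim|S|\delta b.$$

Now draw $i$ uniformly from $S$. Draw a bin $\Delta$ with probability $|\int_\Delta E_i|/(2\delta)$, and form
$$Y=\frac{2\delta|S|}{|\Delta|}\operatorname{sign}\Big(\int_\Delta E_i\Big)\,\mathbf e_i\otimes1_\Delta.$$
With the remaining probability put $Y=0$. Then $\mathbb EY=\bar E$. Since $\sum_i\|\Pi\mathbf e_i\|^2=D$, we have $\mathbb E\|\Pi Y\|^2\lesssim\delta^2|S|Db^{-k}$.

Averaging $t$ independent copies of $\Pi Y$ shows that some $T=\Pi F\in\mathcal T$ satisfies
$$\|\Pi\bar E-T\|^2\lesssim\delta^2|S|Db^{-k}/t\lesssim\delta bB.$$
As $\Pi T=T$, (12) gives $\|\Pi R\|^2\le\|\Pi R-T\|^2+C(\Lambda/n'+|S|h^2)$. Using (b) and (11),
$$D\theta<\|\Pi R\|^2\lessapprox\delta b(|S|+B)+D|S|h^2\lesssim Drh(|S|+B).$$
This is a contradiction when the constant in $\theta$ is large. ∎

### Proof of Lemma 3

Apply Lemma 2 to the first $n'$ points of each bag, and condition on them. Use histograms with $v=\lceil1/h\rceil^k$ bins, written in the orthonormal basis $\sqrt v\,1_\Delta$. Let $\bar R\in\mathbb R^{S\times v}$ hold the histograms of the $p_i-\tilde p_i$, and put $\Gamma=\bar R\bar R^\top$. The other two subsamples give independent unbiased estimates $\bar R+Z$ and $\bar R+Z'$. Let $\hat\Gamma$ be the symmetric part of $(\bar R+Z)(\bar R+Z')^\top$.

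We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Y_a$ be independent centred $d_1\times d_2$ matrices of norm at most $\varrho$, and let $\varsigma^2$ bound the norms of $\sum\mathbb EY_aY_a^\top$ and $\sum\mathbb EY_a^\top Y_a$. Then
$$\mathbb P\Big(\Big\|\sum Y_a\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2\varsigma^2+2\varrho x/3}\Big).$$

In our coordinates a sample point is $\sqrt v$ times a coordinate vector, and its second moment matrix has bounded norm. So for a fixed matrix $A$ with rows $A_\Delta$ and at most $h^{-C}$ columns,
$$\|ZA\|\lessapprox\sqrt{\frac{|S|\|A\|^2+\|A\|_F^2}{n}}+\frac{\sqrt v}{n}\max_\Delta\|A_\Delta\|.$$
The failure probability can be made any fixed power of $h$, and the same bound holds for $Z'$.

Put $\zeta=\sqrt{|S|/n}+\sqrt v/n$. We make four choices of $A$.

- An orthonormal basis $A_0$ of the row space of $\bar R$ gives $\|ZA_0\|,\|Z'A_0\|\lessapprox\zeta$.
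- Coordinate vectors show that every column of $Z'$ has norm $\lessapprox\zeta$.
- The identity gives $\|Z'\|\lessapprox\sqrt{(|S|+v)/n}$.
- Conditionally on $Z'$, the choice $A=Z'^\top$ then gives $\|ZZ'^\top\|\lessapprox\zeta^2+\sqrt{|S|v}/n$.

By (b) and (c),
$$\zeta^2+\frac{\sqrt{|S|v}}n\lesssim|S|h^2+\frac{v}{n^2h^2}\lesssim h^2(|S|+B).$$
Hence every unit vector $u$ satisfies
$$|u^\top(\hat\Gamma-\Gamma)u|\le\|\bar R^\top u\|\big(\|ZA_0\|+\|Z'A_0\|\big)+\|ZZ'^\top\|\le\tfrac12u^\top\Gamma u+\theta.\tag{13}$$

Let $\hat S$ be a largest subset of $S_1$ on which $\hat\Gamma$ has fewer than $3D$ eigenvalues above $3\theta$. Projection onto histograms decreases a Gram matrix. So $S_0\cap S_1$ qualifies, by Lemma 2 and (13). Since $|S_1|\ge|S_0|$, this proves part 1.

Let $V_S$ be spanned by the eigenvectors of $\hat\Gamma$ on $\hat S$ with eigenvalue above $3\theta$, together with the cluster indicators of $\tilde{\mathbf p}$ on $\hat S$. Extend these vectors by zero. By (13), a unit vector $u\in\mathbb R^{\hat S}$ orthogonal to $V_S$ has $u^\top\Gamma u\le8\theta$.

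Now let $|w|\le1$. The histogram error is $O(h)$ in each bag, so the vector $(\int w(p_i-\tilde p_i))_{i\in\hat S}$ lies within squared distance $C\theta$ of $V_S$. The vector $(\int w\tilde p_i)_{i\in\hat S}$ is within $\delta\le r/2$, in every coordinate, of a vector constant on clusters. Adding the two approximations leaves at most $C\theta/r^2$ coordinates with error above $r$. ∎

### Proof of Lemma 4

*The lists.* Regard a partition as a map into the labels $\{1,\dots,K_\ell\}$. Let $\mathcal H_0$ contain the constant map, and reserve $3n'$ fresh points per bag for each level. For each cell $S$ of each $H\in\mathcal H_{\ell-1}$, compute $V_S$ from Lemma 3 with $r=r_\ell$.

Relabel $S$ by a rule of the following form. Choose at most $C$ labels. For each ordered pair $w$ of these labels, choose a vector $y^w\in V_S$ and a real number $z_c^w$ for each chosen label $c$. Send $i$ to the first label minimizing $\max_w|y_i^w-z_c^w|$. Let $\mathcal H_\ell$ contain all maps obtained in this way.

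Once the labels are chosen, the outcome on $S$ is determined by the signs of $O(|S|)$ linear forms in $O(D)$ real parameters. A family of $a$ linear forms on $\mathbb R^e$ has at most $(2a+1)^e$ sign patterns. Therefore
$$\log|\mathcal H_\ell|\le\log|\mathcal H_{\ell-1}|+CK_{\ell-1}D\log(1/h),$$
which gives the size bound.

*The good partitions.* Let $\mathcal C_\ell$ be a maximal subset of the support of $\mathcal P$ with pairwise distances above $r_\ell$. It has at most $K_\ell$ points, which we identify with labels. The set $\mathcal C_0$ is a single point. We construct maps $H_\ell^*$ into $\mathcal C_\ell$ by induction. Call $i$ *good* at level $\ell$ if $\|p_i-H_\ell^*(i)\|_1\le5r_\ell$, and let $N_\ell$ count the other indices. Then $N_0=0$.

Write $r=r_\ell$, and let $S$ be a cell of $H^*_{\ell-1}$ with centre $c$. Its good indices form a clustered set $S_0$, because they lie within $20r$ of $c$. The cell depends only on the densities and the earlier subsamples, so Lemma 3 applies. Over all levels there are $O(h^{-d})$ such cells, so the total failure probability is $O(h)$.

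As labels choose the points of $\mathcal C_\ell$ within $21r$ of $c$. There are at most $C$ of them, and at least one. Identify a pair $(c',c'')$ with the function $w=\operatorname{sign}(c'-c'')$. For each label $\hat c$ put $z_{\hat c}^w=\int w\hat c$, and take $y^w$ from Lemma 3.

Suppose that $i\in S_0\cap\hat S$ and that all the $y_i^w$ are accurate to within $r$. Some label $c'$ is within $r$ of $p_i$, so its score is at most $2r$. The chosen label $\hat c$ also has score at most $2r$. Taking $w=\operatorname{sign}(\hat c-c')$ gives $\|\hat c-c'\|_1\le4r$, so $i$ remains good.

By Lemma 3, at most $3|S\setminus S_0|$ indices of $S$ lie outside $S_0\cap\hat S$. Sum over cells and use $K_{\ell-1}B\lesssim N$:
$$N_\ell\le3N_{\ell-1}+C\log^C(1/h)\,hN/r_\ell.$$
Since $r_{\ell-1}=4r_\ell$, this yields $N_\ell\lessapprox hN/r_\ell$.

Finally, suppose $i$ is not good at level $\ell$ and was last good at level $j-1$. Its centre moves by at most $21r_{j'}$ at each level $j'\geq j$. Hence $t_i\le20r_j+21\sum_{j'\ge j}r_{j'}\le48r_j$, and
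$$\sum_it_i1\{t_i>5r_\ell\}\le48\sum_{j\le\ell}r_jN_j\lessapprox hN.\qquad∎$$

### Proof of Lemma 5

Every perturbation below has mean zero and $O(J)$ coefficients, each of size $O(ch^\beta)$ and weight $O(h^{-\alpha})$. It therefore meets the ellipsoid constraint when $c$ is small.

If $s\ge1/2$, then $\|\phi_\omega\|_\infty\lesssim J\lesssim h^{-\beta}$ for all $\omega$, which proves part 2. Any $\phi_\omega$ serves in part 1, because $d_H^2(1,1+u\phi)\le\|u\phi\|_2^2\lesssim h^{2\alpha}=h^\tau$.

For the cosine basis, the first $J$ functions have Lipschitz constants polynomial in $J$. Hoeffding's inequality on a polynomially fine grid gives $\|\phi_\omega\|_\infty\lesssim\sqrt{J\log(2J)}\lesssim h^{-\beta}$ for three quarters of the $\omega$. This proves part 2.

For part 1 put $N_i=\lceil h^{-\alpha/\sigma_i}\rceil$ and
$$1+\phi(y)=\prod_{i=1}^l\Big(1+2\sum_{j=1}^{N_i}\Big(1-\frac j{N_i+1}\Big)\cos(j\pi y_i)\Big).$$
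This product of Fejér kernels is a density. Its coefficients are bounded, and $\|\phi\|_2^2\asymp\prod_iN_i\asymp J$. So $1+u\phi$ is a density, and
$$d_H^2(1,1+u\phi)\le\min(\|u\phi\|_1,\|u\phi\|_2^2)\lesssim\min(h^\beta,h^{2\alpha})=h^\tau.\qquad∎$$

### Proof of Lemma 6

Write $[z]$ for the point mass at $z$. Put $\mathsf e=\frac12([h]+[-h])$ and $\mathsf o=\frac12([h]-[-h])$.

Markov's polynomial inequality states that $\|P'\|_\infty\le\nu^2\|P\|_\infty/b$ on $[-b,b]$ when $\deg P\le\nu$. Hence $|\int P\,d\mathsf o|\le\epsilon\|P\|_\infty$. By the Hahn–Banach and Riesz theorems, some signed measure $\mathsf o'$ on $[-b,b]$ of norm at most $\epsilon$ has the same moments as $\mathsf o$ up to degree $\nu$. Passing to its odd part, we may assume that $\mathsf o'$ is odd.

Let $T$ range over the subsets of $\{1,\dots,G'\}$ of even size, and define
$$Z\,\Xi=\tfrac12\big([h\mathbf 1]+[-h\mathbf 1]\big)+\sum_{T\ne\emptyset}\big(|\mathsf o'|^{\otimes T}-\mathsf o'^{\otimes T}\big)\otimes\mathsf e^{\otimes T^c},\qquad Z\,\Xi_0=\sum_T|\mathsf o'|^{\otimes T}\otimes\mathsf e^{\otimes T^c}.$$
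Both right sides are positive measures of mass $Z=\sum_T\|\mathsf o'\|^{|T|}\ge1$. The measures $|\mathsf o'|$ and $\mathsf e$ are even, which proves part 1.

The terms with $T\ne\emptyset$ have total mass at most $\cosh(G'\epsilon)-1\le(G'\epsilon)^2$. Those with $x\in T$ have mass at most $\epsilon\sinh(G'\epsilon)\le2G'\epsilon^2$. Coordinates outside $T$ equal $\pm h$, and in the leading term all coordinates agree. This proves part 2.

For part 3, expanding the products shows that
$$Z(\Xi-\Xi_0)=\tfrac12\sum_\pm\big((\mathsf e\pm\mathsf o)^{\otimes G'}-(\mathsf e\pm\mathsf o')^{\otimes G'}\big).\tag{14}$$
Let $\mathsf K_x$ be the Markov kernel from $\xi_x$ to its $v\le\nu/(8b^2)$ points. Expand the likelihood $\prod_a(1\pm\xi_x\psi(X_a))$ over subsets of the points. Distinct products of the $\psi(X_a)$ are orthogonal under the uniform law, and the terms of degree at most $\nu$ vanish against $\mathsf o-\mathsf o'$. Thus
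$$\|\mathsf K_x(\mathsf o-\mathsf o')\|_1^2\le4\sum_{j>\nu}\binom vj b^{2j}\le4\sum_{j>\nu}\Big(\frac{evb^2}j\Big)^j\le4\cdot2^{-\nu}.$$

Apply the product of these kernels to (14) and replace one factor at a time. Each of the $G'$ replacements costs at most $2(1+\epsilon)^{G'}2^{-\nu/2}\le2e\,2^{-\nu/2}$. ∎
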